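# Polynomial-Time Approximate K-Means over Vertically Partitioned Data from About √k Attributes per Entity

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When different sites hold the attributes of an entity, every join creates a record that can be misused. We ask how large the joined records must be for k-means clustering to be feasible. For any distribution on the unit ball of $\mathbb R^d$, we give a randomized algorithm that reads $\sqrt k\cdot\mathrm{polylog}(kd/\gamma)$ attributes of each sampled entity. It uses $\mathrm{poly}(k,d,1/\gamma)$ entities and time, and returns $k$ centers of cost $O(\mathrm{OPT})+\gamma$. The clusters need not be separated. The exponent of $k$ is optimal. For large $k$ and $d$, with $\gamma$ a small multiple of $1/k$ and $t$ attributes per entity, any constant factor requires a number of entities exponential in $\sqrt k/t$. Any fixed factor below 2 requires a number exponential in $k/t$.

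**Categories and Subject Descriptors:** H.2.8 [Database Management]: Database Applications, Data mining

**General Terms:** Algorithms, Theory

**Keywords:** Privacy, clustering, limited attribute observation

## 1. INTRODUCTION

Much of the privacy risk in data mining arises before any mining is done, when records from different sources are joined. Consider a health authority that wants to find the main types of patient in a region. Pharmacies, laboratories and insurers each hold a few attributes of every patient. A leak at one of them exposes a fragment of a medical history. A leak of the joined table exposes all of it.

Vaidya and Clifton [20] address this by running k-means cryptographically over such *vertically partitioned* data. Every site contributes to the computation for every entity, and the contributions stay hidden provided certain sites do not collude. They also show, with a two-dimensional example, that the sites cannot simply cluster on their own. Some joining is therefore necessary. This paper determines how much an efficient algorithm needs.

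We let a coordinator sample entities and read at most $t$ attributes of each. Even if the coordinator is compromised, it holds no larger record. Feature selection [5, 8] suggests that $t$ should be about $k$, and so does a simple example. If the entities are the $k$ standard unit vectors, finding the cluster of even one entity takes order $k$ reads.

Good centers can nevertheless be found with far fewer. For data in the unit ball we prove the following.

- With $t=\sqrt k\cdot\mathrm{polylog}(kd/\gamma)$, polynomial time and polynomially many entities suffice for cost $O(\mathrm{OPT})+\gamma$ (Theorem 10).
- With polynomially many entities, every constant factor needs $t=\Omega(\sqrt k/\log k)$, and every fixed factor below 2 needs $t=\Omega(k/\log k)$. This holds already for $d=k$ and $\gamma=\Theta(1/k)$, with unlimited computation (Theorem 12).

The algorithm first completes partial records to obtain polynomially many candidate centers. It then scores each candidate by the mass of entities that a short test cannot tell apart from it. A score can greatly overstate the mass near a candidate. Our main structural result is that, once tests have length about $\sqrt k$, only about $k$ well-separated candidates can score highly. Finally, the surviving candidates are weighted by a signed estimator that does not need to find the cluster of each entity.

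Section 2 gives the algorithm and Section 3 proves its accuracy. Section 4 counts what is disclosed, and Section 5 proves the lower bounds. Related work and open questions are in Section 6.

## 2. LIMITED DISCLOSURE K-MEANS ALGORITHM

Let $\mu$ be a distribution on the unit ball of $\mathbb R^d$, let $k\ge2$, and let $0<\gamma\le1/2$. Put
$$f_C(x)=\min_{c\in C}\|x-c\|^2,\qquad \mathrm{cost}_\mu(C)=\mathbb E_\mu f_C,\qquad \mathrm{OPT}=\min_{|C|\le k}\mathrm{cost}_\mu(C).$$
Fix an optimal set $C^*$ in the unit ball. Real arithmetic has unit cost.

*Definition 1.* A *$t$-attribute algorithm* draws independent entities from $\mu$ and reads at most $t$ coordinates of each. All its choices may be adaptive and randomized.

Section 2.1 reduces the dimension to $m=800k^2$. The later steps work in the unit ball of $\mathbb R^m$, with $\gamma$ a power of two. Their parameters are
$$\ell=\ln(k/\gamma),\quad \mathcal S=\{\gamma,2\gamma,4\gamma,\dots,4\},\quad K=2\lceil k\ell\rceil,\quad \theta=\frac{\gamma}{2k},\quad \delta=\frac{\gamma}{8k}.$$
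Elements of $\mathcal S$ are *scales* of squared distance. The notation $\tilde O$ hides powers of $\ell$, and $A_1,A_2,A_3$ are absolute constants. "With high probability" means failure probability at most $(\gamma/k)^C$, for a constant $C$ as large as we wish.

**Algorithm 1** Limited disclosure k-means

1. Reduce to $m$ attributes (Section 2.1).
2. For each $s\in\mathcal S$, run *impute*$(s)$ polynomially many times. Let $W$ consist of the origin and the outputs, projected onto the unit ball.
3. For each $s\in\mathcal S$, scan $W$ in decreasing order of *score*$(z,s)$. Keep a point if its squared distance from every point already kept at this scale exceeds $A_2s$. Stop once $K$ are kept. Let $V$ be the set of points kept at any scale.
4. Compute weights $\nu$ on $V$ (Section 2.5).
5. Run a polynomial-time constant-factor k-means algorithm [13] on $\nu$. Project its centers onto the unit ball and lift them to $\mathbb R^d$.

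### 2.1 Selecting Attributes

Pad with zeros so that $d\ge k$. Reading two attributes per entity, estimate $\mathbb E\,xx^{\mathsf T}$ to within $\gamma/(2k)$ in operator norm. Let the columns of $U$ be the top $k$ eigenvectors of the estimate, and let $U_j$ be row $j$ of $U$.

Form a matrix $S$ with $m$ independent rows, each equal to $e_j^{\mathsf T}/\sqrt{mp_j}$ with probability $p_j=\|U_j\|^2/(2k)+1/(2d)$. We cluster the vectors $Sx$ and lift centers by $R=U(SU)^+$. Each coordinate of $Sx$ costs one read. Since $\|Sx\|^2\le2d$, rescaling to the unit ball only requires dividing $\gamma$ by $O(d)$.

### 2.2 Capped Distances

A *cap vector* is a vector $q\in[0,\infty)^m$. Its size is $|q|=\sum_jq_j$. Define
$$N_s^q(v)=\sum_j\min(v_j^2/s,\;q_j).$$
This is at most $\|v\|^2/s$, is nonincreasing in $s$, and is nondecreasing in $q$. Its square root satisfies the triangle inequality.

A *probe* $(j,\tau)$ *fires* on $v$ at scale $s$ if $\tau<v_j^2/s$. To *draw probes for $q$*, take a Poisson process of rate $\Lambda$ on $[0,q_j]$ for each $j$, where $\Lambda$ is a large multiple of $\ell$. The number that fire is Poisson with mean $\Lambda N_s^q(v)$. With high probability there are at most $2\Lambda(|q|+1)$ probes. Otherwise we discard them all.

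*Definition 2.* A *$B$-cover* of a finite set $V$ is a cap vector $q$ with lists $L_1,\dots,L_m\subseteq V$ of size at most $B$, such that for all $s\in\mathcal S$, all $v,v'\in V$ and all $j$,
$$N_s^q(v-v')\le128\ \text{ and }\ v,v'\notin L_j\quad\Longrightarrow\quad (v_j-v'_j)^2\le q_js.\tag{1}$$
For $U\subseteq V$ with $|U|>4B$, the *base* of $U$ is the vector whose $j$th coordinate is the mean of $v_j$ over $v\in U\setminus L_j$.

Theorem 2 constructs covers with small $|q|$.

### 2.3 Generating Candidates

Let $T=8\lceil\sqrt k\rceil$ and $\lambda=\ln(1/\theta)/s$.

**Algorithm 2** *impute*$(s)$

Draw an entity $x$ and set $F=\emptyset$. For $j=1,\dots,m$:

1. Draw polynomially many fresh entities $x'$ and read them on $F\cup\{j\}$. Retain those passing the *filter* $|x'_i-x_i|\le u_i$ for all $i\in F$. Fail if none passes.
2. Let $y_j$ be a median of the retained values $x'_j$. Then draw $u_j\ge0$ independently, with $\Pr[u_j>a]=e^{-\lambda a^2}$.
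3. If at least a $1/T$ fraction of these values lie outside $[y_j-2u_j,y_j+2u_j]$, add $j$ to $F$. Call this addition *forced*. Otherwise add $j$ with probability $1/m$.
4. Fail if $|F|>12T\ln(1/\theta)$. If $j\in F$, read $x_j$ and set $z_j=x_j$. Otherwise set $z_j=y_j$.

Return $z$.

### 2.4 Scoring Candidates

Let $T^*=\tilde O(\sqrt k)$ be the bound from Theorem 6, and let $n^*=\lceil2\Lambda(T^*+1)\rceil$.

To compute *score*$(z,s)$, draw probes for $(3,\dots,3)$. For a set $F$ of these probes, define
$$\Phi(F)=\mathbb E_{x\sim\mu}\Big(1-\tfrac1\Lambda\,\#\{\text{probes in }F\text{ firing on }x-z\text{ at scale }s\}\Big)_+ .$$
Estimating $\Phi(F)$ takes $|F|$ reads of each fresh entity. Start from $F=\emptyset$. For $\lceil n^*\ln(8/\delta)\rceil$ steps, add the probe giving the smallest estimate of $\Phi$, using accuracy $\delta/(16n^*)$. Return the final estimate.

### 2.5 Weighting the Survivors

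The following routine finds a reference point for an entity.

**Algorithm 3** *locate*$(V,B,x)$

1. If $|V|\le4B$, return $(0,V)$.
2. Draw probes for the cap vector of a $B$-cover of $V$, and read $x$ at the probed attributes.
3. Let $U_s$ be the set of $v\in V$ such that at most $2\Lambda$ probes fire on $x-v$ at every scale $s'\ge s$.
4. Let $s_0$ be the least scale with $|U_{s_0}|>4B$. If there is none, return $(0,\emptyset)$.
5. Return $(y,U^\circ)$, where $y$ is the base of $U_{s_0}$ and $U^\circ=U_{s_0/2}$. Take $U^\circ=\emptyset$ if $s_0=\gamma$.

Now let $V$ be the set from Algorithm 1, let $B=\lceil\sqrt{|V|}\rceil$, and fix the cover. For an entity $x$, compute $(y,U^\circ)=$ *locate*$(V,B,x)$. Let $\hat y$ be the point of $V$ nearest to $y$, and put $L'_j=L_j\cup U^\circ$.

For each nonempty $L'_j$, let $c^j$ be its member nearest to the point returned by *locate*$(L'_j,0,x)$. Put $\Delta_j=\|c^j-y\|^2$. When $\Delta_j>0$, put
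$$\rho_j=\frac1{\Delta_j}\sum_i\min\big((x_i-y_i)^2,\,4(c^j_i-y_i)^2\big)\in[0,4],\qquad w_j=\frac{(x_j-y_j)^2(2-\rho_j)}{\Delta_j}.$$
Writing $[v]$ for the unit mass at $v$, define a signed measure on $V$ by
$$\pi_s(x)=[\hat y]+\sum_{j:\,\Delta_j\ge s}w_j\big([c^j]-[\hat y]\big).\tag{2}$$

Only the mean $\pi_s=\mathbb E\,\pi_s(x)$ is needed. For each entity we therefore evaluate just one random term of the sum over $j$ and one of the sum over $i$, multiplying each by $m$. This estimator is unbiased and polynomially bounded. By Hoeffding's inequality, polynomially many entities give, with high probability, estimates $\hat\pi_s$ with $\sum_ss\|\hat\pi_s-\pi_s\|_1\le\gamma$.

Finally we solve a linear program. Its variables are a distribution $\nu$ on $V$ and, for each $s$, a coupling of $\nu$ with a distribution $\nu_s$ on $V$. This coupling may only use pairs at squared distance at most $A_3s$. The objective is to minimize $\sum_ss\|\nu_s-\hat\pi_s\|_1$.

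## 3. ACCURACY DISCUSSION

We analyze each component and then combine the results.

### 3.1 Attribute Selection

**THEOREM 1.** *With probability at least $0.96$, the distribution $S\mu$ of $Sx$ has optimal cost at most $100\,\mathrm{OPT}$, and every $C$ satisfies $\mathrm{cost}_\mu(RC)=O(\mathrm{cost}_{S\mu}(C)+\mathrm{OPT}+\gamma)$.*

PROOF. We take enough entities that the matrix estimate is accurate with probability $0.99$. Put $r=x-UU^{\mathsf T}x$. The span of $C^*$ has dimension at most $k$, so $\mathbb E\|r\|^2\le\mathrm{OPT}+\gamma$.

Since $\mathbb E\|Sv\|^2=\|v\|^2$ for every $v$, Markov's inequality gives each of $\mathbb E_\mu\|Sr\|^2\le100(\mathrm{OPT}+\gamma)$ and $\mathrm{cost}_{S\mu}(SC^*)\le100\,\mathrm{OPT}$ with probability $0.99$. Also
$$\mathbb E\|U^{\mathsf T}S^{\mathsf T}SU-I\|_F^2\le\frac1m\sum_j\frac{\|U_j\|^4}{p_j}\le\frac{2k^2}m.$$
So with probability $0.99$ this norm is at most $1/2$. Then $\|R\|\le2$ and $RSx-x=RSr-r$, and the triangle inequality finishes the proof. □

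### 3.2 Covers

**THEOREM 2.** *For every integer $B\ge0$, a set $V$ of $\mathrm{poly}(k/\gamma)$ points has a $B$-cover with $|q|=\tilde O(1+|V|/(B+1))$. It can be found in polynomial time.*

PROOF. We treat each scale with lists of size $b=\lfloor B/|\mathcal S|\rfloor$, and then take the maximum of the caps and the union of the lists. Enlarging either preserves (1). Rescale so that $s=1$.

Start with $q_j=1/m$. Call a pair $\{v,v'\}$ *$j$-bad* if $N^q(v-v')\le128$ and $(v_j-v'_j)^2>8q_j$. For each $j$, take a maximal matching of $j$-bad pairs. If some matching has more than $b/2$ pairs, double that $q_j$ and repeat. Otherwise return $8q$, with the matched points as $L_j$. This output satisfies (1). A $j$-bad pair forces $q_j\le128$, so there are $O(m\log m)$ doublings.

To bound $|q|$, put
$$h(v,w)=\sqrt{1+N^q(v-w)/128},\qquad Z_v=\sum_{w\in V}e^{-h(v,w)},\qquad p_v(w)=e^{-h(v,w)}/Z_v,$$
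and let $H=1+\ln(2|V|)$. Since $e^{-1}\le Z_v\le|V|$, the nonincreasing potential $\sum_v\ln Z_v$ falls by at most $|V|H$ in total. Also $p_v\{w:h(v,w)\le H\}\ge1/2$.

Let $\{v,v'\}$ be $j$-bad. Then $|h(v,w)-h(v',w)|\le1$, so $p_{v'}\ge e^{-2}p_v$. Every $w_j$ differs from $v_j$ or from $v'_j$ by more than $\sqrt{2q_j}$. Hence one endpoint gives probability at least $e^{-2}/4$ to points $w$ that differ from it by this much and have $h\le H+1$.

For these $w$, doubling $q_j$ raises $N^q$ by $q_j$ and raises $h$ by $\Omega(q_j/H)$. That endpoint's $\ln Z$ therefore falls by $\Omega(q_j/H)$. The matching has at least $(b+1)/2$ disjoint pairs, and $|q|$ grows by $q_j$. So the total growth of $|q|$ is $O(|V|H^2/(b+1))$. □

Given a cover, call $v\in V$ *$s$-close* to $U$ if $N_s^q(v-v')\le128$ for all $v'\in U$.

**THEOREM 3.** *Let $U,U'\subseteq V$ each have more than $4B$ points, and let $y,y'$ be their bases.*

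*(a) If $v$ is $s$-close to $U$, then $(v_j-y_j)^2\le q_js$ whenever $v\notin L_j$, and $\sum_{j:v\notin L_j}(v_j-y_j)^2=O(s)$.*

*(b) If every point of $U'$ is $s$-close to $U$, then $(y_j-y'_j)^2\le q_js$ for all $j$, and $\|y-y'\|^2=O(s)$.*

PROOF. The coordinate bounds follow by averaging (1). If $N_s^q(v-v')\le128$, then (1) also gives
$$\sum_{j:\,v,v'\notin L_j}(v_j-v'_j)^2\le sN_s^q(v-v')\le128s.$$
Each list removes less than a quarter of $U$ and of $U'$. By convexity, the sums in (a) and (b) are at most $\frac43\cdot128s$ and $\frac{16}9\cdot128s$. □

### 3.3 Candidate Generation

**THEOREM 4.** *If $\mu\{x:\|x-c\|^2\le s\}\ge\theta$, then with probability at least $\theta^{O(1)}$, impute$(s)$ returns $z$ with $\|z-c\|^2\le A_1s$.*

PROOF. With probability at least $\theta$, the entity $x$ lies in the given ball. Fix such an $x$. Call $j$ a *miss* if $|x_j-y_j|>3u_j$. Consider an ideal run, in which an unforced addition is made exactly when $j$ is a miss. We need three events.

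*The filter keeps enough mass.* The box $\{x':|x'_j-x_j|\le u_j\text{ for all }j\}$ has expected mass at least $\theta e^{-4\lambda s}=\theta^5$. So with probability at least $\theta^6$, its mass is at least $\theta^6$. Every filter contains this box.

*The samples are accurate.* Whenever the filter has mass at least $\theta^6$, we require that the retained values give the conditional probability of every interval to within $1/(2T)$. By the Dvoretzky–Kiefer–Wolfowitz inequality, polynomial samples make the total failure probability at most $\theta^6/4$.

*Errors without a miss are small.* Put $a_j=\lambda(x_j-y_j)^2/9$. Given the past and $y_j$, there is no miss with probability $e^{-a_j}$. Since $e^{-a/2}+(1-e^{-a})/2\le1$,
$$\mathbb E\Big[2^{-\#\text{misses}}\exp\Big(\tfrac12\sum_{\text{non-misses}}a_j\Big)\Big]\le1 .$$
The quantity in brackets is thus at most $4\theta^{-6}$, except with probability $\theta^6/4$.

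All three events hold together with probability at least $\theta^6/2$. Assume that they do. Adding $j$ restricts the filter to the interval $I=[x_j-u_j,x_j+u_j]$, with the following effect.

- In a forced addition, either $I$ omits the median or $I\subseteq[y_j-2u_j,y_j+2u_j]$. The mass is multiplied by at most $1-1/(2T)$.
- In any miss, $I$ omits the median, so the factor is at most $2/3$.
- In an unforced miss, $I$ is disjoint from $[y_j-2u_j,y_j+2u_j]$, so the factor is at most $2/T$.

The mass stays at least $\theta^6$. Hence the limit on $|F|$ is respected, there are $O(\ln(1/\theta))$ misses, and at most $g=6\ln(1/\theta)/\ln(T/2)$ of them are unforced. Since $z_j=x_j$ at every miss,
$$\|z-x\|^2\le\frac9\lambda\sum_{\text{non-misses}}a_j=O(s).$$
The real coins reproduce the ideal run with probability at least $(1-1/m)^mm^{-g}$. This is $\theta^{O(1)}$ because $\ln m=O(\ln(T/2))$. □

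### 3.4 Pruning

Fix a scale $s$. Say that $x$ *passes $q$ at $z$* if $N_s^q(x-z)\le2$. Let $M_s(z)$ be the infimum, over $|q|\le T^*$, of the $\mu$-probability of passing $q$ at $z$.

**THEOREM 5.** *With high probability,*
$$\tfrac12\,\mu\{x:\|x-z\|^2\le s/4\}-\delta\ \le\ \mathit{score}(z,s)\ \le\ M_s(z)+\delta.$$

PROOF. Fix $q$ within $\delta/8$ of the infimum. Truncating its entries at 3 does not change which entities pass. Let $F^*$ consist of the probes $(j,\tau)$ with $\tau\le q_j$. With high probability $|F^*|\le n^*$.

If $\|x-z\|^2\le s/4$, at most $\Lambda/2$ of all the probes fire, except with probability $e^{-\Omega(\Lambda)}$. If $x$ does not pass $q$, at least $\Lambda$ probes of $F^*$ fire, with the same exception. By Markov's inequality, with high probability the exceptional entities have mass at most $\delta/8$. This gives the lower bound, and it gives $\Phi(F^*)\le M_s(z)+\delta/4$.

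The function $1-\Phi$ is monotone and submodular. So for every $F$, some probe lowers $\Phi$ by at least $(\Phi(F)-\Phi(F^*))/n^*$, as in [18]. Each step thus multiplies a positive gap by at most $1-1/n^*$, and adds at most $\delta/(8n^*)$ of estimation error. The final gap is at most $\delta/4$. □

The next theorem is the central step. Its tests depend on the unknown set $C^*$. This is harmless, because the score competes with every short test.

**THEOREM 6.** *There are a constant $A_2$ and a bound $T^*=\tilde O(\sqrt k)$ with the following property. If $s\in\mathcal S$ and $Z$ is a set of $K$ points in the unit ball with pairwise squared distances above $A_2s$, then some $z\in Z$ has*
$$M_s(z)=O\Big(\frac{\mathrm{OPT}+\gamma}{ks}\Big).$$

PROOF. Take $A_2\ge36$. Remove from $Z$ the at most $k$ points within squared distance $A_2s/4$ of $C^*$. Let $B=\lceil\sqrt K\rceil$, and take a $B$-cover of $Y=Z\cup C^*$ with $|q|=\tilde O(\sqrt k)$. Write $N=N_s^q$. For an entity $x$, let $c$ be its nearest point of $C^*$ and let $f=\|x-c\|^2$.

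We combine cap vectors by taking their coordinatewise maximum. Passing the combination implies passing each part.

*Pair tests.* For $z\in Z$ and $v\in Y\setminus\{z\}$, put $q^{zv}_j=9(z_j-v_j)^2/\|z-v\|^2$. This cap vector has size 9. At $s'=\|z-v\|^2/9\ge s$, the capped distance between $z$ and $v$ is 9. If $x$ passes $q^{zv}$ at $z$, the triangle inequality gives $N_{s'}^{q^{zv}}(x-v)\ge(3-\sqrt2)^2>9/4$. Consequently
$$x\text{ does not pass }q^{zv}\text{ at }v,\qquad\text{and}\qquad\|x-v\|^2\ge\|z-v\|^2/4>2s.\tag{3}$$

Let $U(z)=\{v\in Y:N(z-v)\le8\}$. If $x$ passes $q$ at both $z$ and $z'$, then $z'\in U(z)$. If $x$ passes $q$ at $z$ and $f\le2s$, then $c\in U(z)$.

*Isolated points.* Call $z$ *isolated* if $|U(z)|\le4B$. Its test combines $q$ with all $q^{zv}$ for $v\in U(z)\setminus\{z\}$. By (3), an entity passes at most one such test, and it does so only if $f>2s$. The passing probabilities of the isolated points therefore sum to at most $\mathrm{OPT}/(2s)$.

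*Hubs.* For any other $z$, let $y=y(z)$ be the base of $U(z)$, and put
$$D(z)=\|z-y\|^2,\qquad J(z)=\{j:(z_j-y_j)^2>16q_js\}.$$
Every member of $U(z)$ is $s$-close to $U(z)$. By Theorem 3(a), $z\in L_j$ for all $j\in J(z)$. For $v\in U(z)\setminus L_j$ we have
$$\min\Big(\frac{(z_j-y_j)^2}s,q_j\Big)\le2\min\Big(\frac{(z_j-v_j)^2}s,q_j\Big)+\frac{2(v_j-y_j)^2}s .$$
Averaging over these $v$, summing over $j$ and applying Theorem 3(a) gives $N(z-y)=O(1)$. Hence
$$\sum_{j\notin J(z)}(z_j-y_j)^2\le16sN(z-y)\le as,$$
for a constant $a\ge24$ that does not depend on $A_2$. Call $z$ a *hub* if $D(z)\le2as$, and a *leaf* otherwise.

If $U(z)$ and $U(z')$ intersect, their members are within capped distance $(4\sqrt8)^2=128$, so Theorem 3(b) applies. Two such hubs would be within squared distance $O(s)$, which is impossible once $A_2$ is large enough. The sets $U(z)$ of the hubs are thus disjoint, and there are at most $|Y|/(4B)\le K/4$ hubs. So at least $K/4$ points are isolated or are leaves.

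*Leaf tests.* For a leaf $z$, let $p_z$ be the distribution on $J(z)$ proportional to $(z_j-y_j)^2$. Then $p_z(j)\le2(z_j-y_j)^2/D(z)$.

Say that $x$ *agrees* with $z$ at $j$ if $|x_j-z_j|\le|z_j-y_j|/2$. Since $D(z)>48s$, a disagreement gives $(x_j-z_j)^2/s\ge6p_z(j)$. So if $x$ passes the cap vector $6p_z$ at $z$, its disagreements have $p_z$-probability at most $1/3$.

Draw $g=\lceil\log_3(1/\delta)\rceil$ independent indices from $p_z$. The test of $z$ combines $q$, $6p_z$, and all $q^{zv}$ with $v\in L_j\setminus\{z\}$ for a drawn index $j$. Every test we have built has size at most $|q|+6+9(g+4)B=\tilde O(\sqrt k)$. This determines $T^*$.

For $j\in J(z)$, say that $x$ *claims $z$ at $j$* if it agrees with $z$ at $j$ and passes, at $z$, both $q$ and every $q^{zv}$ with $v\in L_j\setminus\{z\}$. Over the drawn indices,
$$\Pr[x\text{ passes the test of }z]\le\delta+g\sum_{j:\ x\text{ claims }z\text{ at }j}p_z(j).\tag{4}$$
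Every leaf claimed at $j$ lies in $L_j$. By (3), $x$ claims at most one leaf $z^j$ at each $j$. We show that
$$\sum_jp_{z^j}(j)=O(f/s),\tag{5}$$
where the sum is over the indices with a claim.

*Case $f\le2s$.* Let $z=z^j$ and $y=y(z)$. Then $c\in U(z)$, and (3) shows that $c\notin L_j$. Theorem 3(a) gives $|c_j-y_j|\le\sqrt{q_js}\le|z_j-y_j|/4$. Agreement then gives $|x_j-c_j|\ge|z_j-y_j|/4$. So $p_z(j)\le32(x_j-c_j)^2/D(z)\le(x_j-c_j)^2/s$, and (5) follows.

*Case $f>2s$.* Fix one claimed leaf $z^*$, with base $y^*$. Each $U(z^j)$ meets $U(z^*)$. By Theorem 3(b), $\|y^*-y(z^j)\|^2=O(s)$ and $|y^*_j-y_j(z^j)|\le\sqrt{q_js}$. The calculation of the first case now gives
$$p_{z^j}(j)\le32(x_j-y^*_j)^2/D(z^j).$$

Let $s'$ be the least scale that is at least $f/2$. Then $c$ is $s'$-close to $U(z^*)$, so Theorem 3(a) gives $\sum_{j:c\notin L_j}(x_j-y^*_j)^2=O(f)$. These indices contribute $O(f/s)$.

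If $c\in L_j$, then (3) gives $\|z^j-c\|^2\le4f$. Hence
$$\|x-y^*\|^2=O(f+D(z^j))=O(f/s)\,D(z^j).$$
Such an index contributes $O(f/s)\,(x_j-y^*_j)^2/\|x-y^*\|^2$, and these terms also sum to $O(f/s)$. This proves (5).

Sum (4) over the leaves, integrate over $x$, and add the isolated points. The expected passing probabilities of at least $K/4$ points sum to at most $K\delta+O(g\,\mathrm{OPT}/s)$. Since $g=O(\ell)$, $K\ge k\ell$ and $s\le4$, one of them meets the stated bound. □

**THEOREM 7.** *The set $V$ of Algorithm 1 has $\tilde O(k)$ points. With high probability, $\mathrm{cost}_\mu(V)=O(\mathrm{OPT}+\gamma)$.*

PROOF. The size is at most $K|\mathcal S|$. Let optimal cluster $i$ have center $c_i$, mass $p_i$ and variance $r_i^2\le1$. The clusters with $p_i<\gamma/k$ contribute $O(\gamma)$ in total.

For any other cluster, let $s_i$ be the least scale that is at least $2r_i^2$. The ball of squared radius $s_i$ about $c_i$ has mass at least $p_i/2\ge\theta$. By Theorem 4, with high probability $W$ contains a point $z_i$ with $\|z_i-c_i\|^2\le A_1s_i$.

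Let $s$ be the least scale above a large constant times $s_i+(\mathrm{OPT}+\gamma)/(kp_i)$. Theorem 5 gives *score*$(z_i,s)\ge p_i/8$. By Theorems 5 and 6, it is impossible for $K$ points kept at scale $s$ all to score this high. So the scan reaches $z_i$, and some kept point lies within squared distance $A_2s$ of it. Therefore
$$p_if_V(c_i)=O\big(p_is_i+(\mathrm{OPT}+\gamma)/k\big).$$
If no such scale exists, the same bound follows from $f_V\le4$. Summing over $i$, with $s_i\le4r_i^2+\gamma$, completes the proof. □

### 3.5 Weighting

Let $v^*$ be the point of $V$ nearest to $x$, and let $f=\|x-v^*\|^2$.

**THEOREM 8.** *Let $x$ and a nonempty set $V$ of polynomial size lie in the unit ball. With high probability, the output of locate$(V,B,x)$ satisfies $v^*\in U^\circ$ or $\sum_{j:v^*\notin L_j}(v^*_j-y_j)^2=O(f+\gamma)$. In particular, for $B=0$, the point of $V$ nearest to $y$ is within squared distance $O(f+\gamma)$ of $x$.*

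PROOF. Assume $|V|>4B$. By Poisson tail bounds, with high probability the following holds for all $v$ and $s$. At most $2\Lambda$ probes fire when $N_s^q(x-v)\le1$, and more than $2\Lambda$ fire when $N_s^q(x-v)>4$. Then $U_4=V$, so $s_0$ exists.

Let $s$ be the least scale that is at least $f$. Then $v^*\in U_s$. If $s<s_0$, we have $v^*\in U^\circ$. Otherwise $U_{s_0}\subseteq U_s$, so $v^*$ is $s$-close to $U_{s_0}$ and Theorem 3(a) applies. □

**THEOREM 9.** *Put $\eta=\mathrm{cost}_\mu(V)+\gamma$. With high probability, every center set $C$ in the unit ball satisfies*
$$\mathrm{cost}_\mu(C)=O(\mathrm{cost}_\nu(C)+\eta)\qquad\text{and}\qquad\mathrm{cost}_\nu(C)=O(\mathrm{cost}_\mu(C)+\eta).$$

PROOF. Fix $x$ and suppose that all calls to *locate* succeed. Call $j$ *good* if $v^*\in L'_j$, and *bad* otherwise. By Theorem 8 there is $e=O(f+\gamma)$ with $e\ge f$ such that
$$\|x-c^j\|^2\le e\ \text{ for good }j,\qquad\sum_{\text{bad }j}(x_j-y_j)^2\le e.$$

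We modify each $\pi_s(x)$ into a distribution supported within squared distance $A_3s$ of $v^*$. The *price* is the sum over $s$ of $s$ times the $\ell_1$ change. We show that it is $O(e)$. Put $D=\|x-y\|^2$.

The scales up to $\Delta_j$ sum to at most $2\Delta_j$. So deleting term $j$ of (2) has price at most $8(x_j-y_j)^2$. If $D\le4e$, we delete all these terms. This leaves $[\hat y]$, and $\|\hat y-v^*\|^2\le4\|y-v^*\|^2=O(e)$.

If $D>4e$, we delete only the bad terms. For good $j$ we have $\Delta_j\ge D/4$. Write $D=\Delta_j\rho_j+r_j$. A coordinate $i$ is truncated in $\rho_j$ only when $|x_i-c^j_i|\ge|x_i-y_i|/2$, so $0\le r_j\le4e$. Moreover
$$\big|\min(|x_i-y_i|,\,2|c^j_i-y_i|)-|c^j_i-y_i|\big|\le|x_i-c^j_i|.$$
This gives $\Delta_j(1-\sqrt{\rho_j})^2\le e$, and hence $\Delta_j(1-\rho_j)^2\le9e$. Therefore
$$|D(2-\rho_j)-\Delta_j|=|r_j(2-\rho_j)-\Delta_j(1-\rho_j)^2|\le17e.$$

So replacing every good $w_j$ by $(x_j-y_j)^2/D$ has total price at most $68e$. At each scale we now have a distribution on $\hat y$ and on points within squared distance $4e$ of $v^*$. For $s\le D/4$, the mass on $\hat y$ is at most $e/D$, and moving it to $v^*$ has price $O(e)$. For $s>D/4$, we already have $\|\hat y-v^*\|^2=O(D)=O(s)$.

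In both cases we finish by using $[v^*]$ at the scales $s<e$, at price $O(e)$. This determines $A_3$. When a call to *locate* fails, we use $[v^*]$ at all scales. Since (2) is polynomially bounded, failures add at most $\gamma$ to the expected price.

Averaging over $x$ shows that the law $\nu^*$ of $v^*$, with suitable $\nu^*_s$, is feasible for the linear program and has value $O(\eta)$. The optimal solution therefore satisfies $\sum_ss\|\nu_s-\nu^*_s\|_1=O(\eta)$. The two couplings give
$$\nu^*\{f_C>9A_3s\}\le\nu\{f_C>A_3s\}+\|\nu_s-\nu_s^*\|_1 .$$
Multiplying by $s$ and summing over the scales gives $\mathrm{cost}_{\nu^*}(C)=O(\mathrm{cost}_\nu(C)+\eta)$. The same holds with $\nu$ and $\nu^*$ exchanged. Finally, $\mathbb E\|x-v^*\|^2\le\eta$, so the triangle inequality lets us replace $\nu^*$ by $\mu$. □

### 3.6 Overall k-means Algorithm

**THEOREM 10.** *There is an absolute constant $A$ with the following property. For every distribution $\mu$ on the unit ball of $\mathbb R^d$, every $k\ge2$ and every $0<\gamma\le1/2$, Algorithm 1 returns, with probability at least $0.95$, at most $k$ centers of cost at most $A\cdot\mathrm{OPT}+\gamma$. It is a $t$-attribute algorithm with*
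$$t=\sqrt k\cdot\mathrm{polylog}(kd/\gamma),$$
*and it uses $\mathrm{poly}(k,d,1/\gamma)$ entities and time.*

PROOF. In the reduced instance, Theorems 7 and 9 give $\mathrm{cost}_\nu(C^*)=O(\mathrm{OPT}+\gamma)$. The centers found in step 5 have $\nu$-cost of this order, and by Theorem 9 so is their $\mu$-cost. Theorem 1 transfers the bound to $\mathbb R^d$. Running with a constant fraction of $\gamma$ gives the stated additive term. The resources are counted in Section 4. □

## 4. DISCLOSURE ANALYSIS

Each entity is used in one routine only. The counts are as follows.

| Routine | Attributes read per entity |
|---|---|
| Attribute selection | $2$ |
| *impute* | $O(\sqrt k\,\ell)$ |
| *score* | $O(n^*\ell)=\tilde O(\sqrt k)$ |
| Weighting | $\tilde O(\sqrt k)$ |

For the last row, the first call to *locate* reads $\tilde O(|V|/B)$ attributes. The second is on a list of at most $5B$ points and reads $\tilde O(B)$. Two more reads give $x_j$ and $x_i$.

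Every routine takes polynomial time and is called polynomially often. The reduction of Section 2.1 makes $\ell=O(\log(kd/\gamma))$ in terms of the original parameters.

The result also applies to a fixed database, with $\mu$ uniform on its rows. If the algorithm draws $n$ entities and there are at least $100n^2$ rows, some row is drawn twice with probability at most $0.01$. We abort in that case.

The guarantee limits what is collected. The attributes read are seen in the clear, and others may be inferred from them, so it implies neither simulation-based security nor differential privacy. The output is a set of centers. Labels, if wanted, take one further pass of a closest-cluster protocol such as that of [20].

## 5. LOWER BOUNDS

In this section $m$ denotes a number of binary attributes. Let $E_w$ be uniform on the vectors of weight $w$ in $\{0,1\}^m$. Let $P_y$ set each bit independently with probability $y$. Define
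$$Q_0=\tfrac12(E_0+E_2),\qquad Q_H=\big(1-\tfrac1H\big)E_0+\tfrac1HP_{H/m}\quad(1\le H\le m).$$
We first show that a cheap perturbation hides the difference between $E_1$ and $Q_H$.

**THEOREM 11.** *Let $m\ge2$, let $0\le H\le m$ be an integer, and let $h\ge\max(H,1)$. For each $t\ge1$ there are nonnegative measures $\tau^\pm$ on $\{0,1\}^m$, of equal mass $\beta$, with $\int(1+\|x\|^2)\,d\tau^\pm=O((H+1)/h)$, such that reading $t$ bits distinguishes*
$$\tilde E=\frac{E_1+\tau^+}{1+\beta}\qquad\text{from}\qquad\tilde Q=\frac{Q_H+\tau^-}{1+\beta}$$
*with advantage at most $8(H+2)\,2^{-m/(4ht)}$.*

PROOF. Assume $m\ge4ht$, as the bound is otherwise trivial. The expression
$$\Gamma(y)=\frac{P_y-E_0-ym(E_1-E_0)}{y^2}$$
is a polynomial in $y$ whose values are signed measures of total mass zero. Expanding gives $\Gamma(0)=\binom m2(E_0-2E_1+E_2)$. With $y_0=H/m$, we have $Q_H-E_1=\kappa\,\Gamma(y_0)/m^2$. Here $\kappa=m/(m-1)$ if $H=0$, and $\kappa=H$ otherwise.

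Let $D=\min(t,\lfloor m/(4ht)\rfloor)$, and put $y_i=hi^2/m\le1/4$ for $1\le i\le D$. Let $\omega_i$ be the Lagrange weights for extrapolating from these nodes to $y_0$. Since $0\le y_0\le y_1$,
$$|\omega_i|\le\prod_{l\ne i}\frac{l^2}{|l^2-i^2|}=\frac{2(D!)^2}{(D-i)!\,(D+i)!}\le2.$$
Let $\tau^\pm$ be the positive and negative parts of $\kappa m^{-2}\sum_i\omega_i\Gamma(y_i)$. The moment bound follows from
$$\frac{\Gamma(y_i)}{m^2}=\frac{P_{y_i}-E_0}{(hi^2)^2}-\frac{E_1-E_0}{hi^2}\qquad\text{and}\qquad\mathbb E_{P_{y_i}}\|x\|^2=hi^2.$$

Let $g(y)$ be the probability that a given adaptive $t$-read test accepts $P_y$. It is the mean of a $[0,1]$-valued function of $t$ independent bits. So $\deg g\le t$, and $|g^{(n)}|\le(2t)^n$ on $[0,1]$. The interpolation remainder, written with divided differences, bounds the advantage by
$$\frac\kappa{m^2}\prod_{i=1}^Dy_i\cdot\big|g[0,0,y_0,\dots,y_D]\big|\le\frac\kappa{m^2}\Big(\frac hm\Big)^D(D!)^2\frac{(2t)^{D+2}}{(D+2)!}\le4\kappa\Big(\frac{2htD}m\Big)^D\le4\kappa2^{-D}.$$
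If $D=t$, the divided difference is zero. Otherwise $D>m/(4ht)-1$. □

**THEOREM 12.** *Let $d\ge k$. Suppose a $t$-attribute algorithm draws $n$ entities and, for every $\mu$ on the unit ball, returns $k$ centers of cost at most $\alpha\,\mathrm{OPT}+c/k$ with probability at least $2/3$.*

*(a) For a small absolute constant $c>0$, all large $k$ and all $\alpha\ge1$, we have $n\ge c\,2^{c\sqrt k/(\alpha t)}$.*

*(b) If $\alpha=2-\varepsilon$ with $0<\varepsilon<1$ fixed, then for a small $c=c(\varepsilon)>0$ and all large $k$, we have $n\ge c\,2^{ck/t}$.*

PROOF. Each entity consists of a uniformly random tag and $m$ bits. All points will have squared norm at most $k$. After rescaling, it is therefore enough to treat additive error $c$.

By replacing one entity at a time, we see that the algorithm distinguishes two of our distributions with at most $n$ times the advantage of Theorem 11. In each part we show that it must distinguish two of them with advantage at least $1/3$.

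(a) Take the largest $m$ with $\binom m2+m+2\le k$, and let $H=0$. The tag is a bit. One distribution uses $\tilde E$ at tag 0 and $\tilde Q$ at tag 1. The other reverses them. Both have $\mathrm{OPT}=O(1/h)$: use the origin at each tag, the unit vectors on the $\tilde E$ side, and the weight-two vectors on the $\tilde Q$ side.

A center is at distance less than $1/2$ from at most one vertex of the cube. So for any $k$ centers, some tag has at most $k/2\le\frac23\binom m2$ of its weight-two vectors this close to a center. The distribution with $\tilde Q$ at that tag then has cost $\Omega(1)$. If $h$ is a large multiple of $\alpha$, no output succeeds on both distributions. Since $m=\Theta(\sqrt k)$, the bound follows.

(b) Use $G=\lceil9/\varepsilon\rceil+3$ tags, spaced 2 apart on a line, and let $m=\lfloor(k-G)/(G-1)\rfloor$. Distribution $i$ uses $\tilde Q$ at tag $i$ and $\tilde E$ at the other tags. Taking all the origins, and the unit vectors at the other tags, gives $G\cdot\mathrm{OPT}\le1+O(GH/h)$.

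Fix any $k$ centers. Let $k_i$ of them be nearest to tag $i$, and put $b_i=(1-k_i/m)_+$. Then $\sum_ib_i\ge1-o(1)$ as $m\to\infty$. The cost of $E_1$ at tag $i$ is at least $b_i$. Indeed, a cluster of $r$ unit vectors has total cost at least $r-1$, and a center nearest to another tag costs at least 1 per point.

To bound the cost of $Q_H$, let $x\sim P_{H/m}$. For a center $v$, let $I_v=\{j:v_j>1/H\}$. With probability $1-o(1)$, we have $\|x\|^2\le m^{1/8}$, and $x$ has at most one 1 in each $I_v$ of size at most $m^{1/4}$. The latter fails with probability at most $kH^2m^{-3/2}$.

On this event, a center with $|I_v|\le m^{1/4}$ is at squared distance at least $(1-1/H)^2(\|x\|^2-1)$ from $x$. Any other center is at squared distance at least $(m^{1/4}-m^{1/8})/H^2$, which is larger. So $Q_H$ has cost at least $1-3/H-o(1)$.

Choose $H$, then $h$, then $1/c$ to be large in terms of $\varepsilon$. Success on distribution $i$ then forces $\sum_{i'\ne i}b_{i'}\le1-\varepsilon/2$, and hence $b_i\ge\varepsilon/3$. A single output therefore succeeds on at most $1+3/\varepsilon\le G/3$ distributions. So for some $i$, the outputs that succeed on distribution $i$ have probability at most $1/3$ when the input is distribution 1. Since $m=\Theta(k)$, the bound follows. □

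## 6. CONCLUSIONS

Later work on vertically partitioned k-means has studied communication [9] and coresets [12], with all sites contributing for each entity used. Feature selection gives worst-case guarantees from $k$ or more attributes [5, 8]. Theorem 1 is the standard argument of [5]. Krupka and Tishby [14] study clustering on a random subset of the attributes. Herold et al. [11] show that about $k$ reads are necessary and sufficient to find an approximately nearest center among $k$ known ones. We know of no earlier polynomial-time algorithm with the guarantee of Theorem 10 and $o(k)$ reads per entity.

The access model is that of Ben-David and Dichterman [3]. Two attributes per example suffice for least squares and for subspace learning [7, 10], while some other losses cannot be learned to arbitrary accuracy [6]. Our results place constant-factor k-means, with polynomial resources, at $\sqrt k$ attributes up to logarithmic factors.

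Several ingredients have precedents.

- Alon et al. [1] reconstruct a binary vector from similar users, with a number of probes inversely proportional to their mass. Algorithm 2 combines this idea with halving [16] and exponential thresholds [2].
- Short tests that admit impostors are the partial identifiers of Wigderson and Yehudayoff [21], who treat distributions of small support.
- The weights in Theorem 2 are in the spirit of Lipschitz partitions of unity [15].
- Choosing centers by the mass of balls follows Mettu and Plaxton [17].
- The square nodes in Theorem 11 come from Špalek's dual polynomial [19]. Bogdanov et al. [4] prove related decay of distinguishing advantage for symmetric distributions.

Our constants and polynomial exponents are large, and a practical version would be valuable. The best factor attainable with about $\sqrt k$ attributes is open, and Theorem 12 shows only that it is at least 2. It is also open whether the same bound on joined attributes can be combined with differential privacy.
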